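# Matching an Observed Swarm with Two Learners in Unknown, Arbitrarily Varying, Uniformly Mixing Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask what can be gained by watching the density of a swarm in a finite Markov Decision Process (MDP) whose transitions and costs are unknown and change at every epoch. The changes are arbitrary, except that they are fixed in advance and every policy mixes within $H$ epochs. The swarm follows a hidden stationary policy. A learning agent senses its own state and cost, the swarm density at that state, and whether a companion is there too. We show that two cooperating learners with exact density readings have expected regret $\tilde O(\sqrt N)$ relative to the swarm over $N$ epochs. The exponent is optimal, the constant is polynomial in $H$ and in the numbers of states and actions, and every update is local. If the readings are head counts of $K$ independent agents, the bound gains a term $\tilde O(N/K)$, and a second rule gives $\tilde O(N^{1-1/(2K+4)})$ for each fixed $K$. Both the swarm and the companion are needed. A single learner that knows the exact density everywhere, or two learners that do not see the swarm, can be forced to have regret $N/(4H)$ for a time exponential in $H$.

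## I. INTRODUCTION

Online learning deals with decisions that must be made before the problem data are known. Its performance measure is regret, the excess cost over a reference policy. For MDPs with changing costs and fixed, known transitions, regret of order $\sqrt N$ in $N$ epochs can be achieved under a mixing assumption [1], [2]. In episodic problems this rate also holds for fixed, unknown transitions [3].

El Chamie, Açıkmeşe and Mesbahi [4] proposed a source of information that is natural in multi-agent systems. Their learner watches the state probability distribution (pd) of other agents, without seeing their actions, and attains an average cost no larger than theirs. The model in [4] is known and time-invariant, so an optimal policy could also be computed without watching anyone. The authors note in simulation that the transition matrices may be dispensable, and they leave open a version that uses only the density in neighboring states. The underlying question is whether watching a swarm can make an intractable problem tractable.

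The natural test case is an MDP whose transitions also vary. Even if they are revealed after the fact, efficient learning is then as hard as agnostically learning parities [5]. If the learner sees only its own trajectory, regret is exponential in the episode length [6]. Existing positive results for this feedback limit the variation: the bound of [7] grows linearly with the total change in the transitions, and those of [8] grow exponentially with the number of varying steps per episode. Guarantees for imitation from observed states assume fixed dynamics [9], and a recent guarantee under shifted dynamics lets the learner abstain [10].

This paper shows that the density of a swarm removes the exponential barrier, provided that there are two learners. We assume that all policies mix uniformly, that the environment is fixed in advance, and that the swarm's policy is stationary. With exact local density readings, two learners then match the swarm with polynomial $\tilde O(\sqrt N)$ regret. They need no model, no resets, no bound on the variation, and no lower bound on the density. We also treat finite swarms, and we prove exponential lower bounds when either the companion or the observation of the exact density is removed. To our knowledge, these are the first polynomial regret bounds for unknown transitions of unrestricted variation. The benchmark is the swarm's policy, so they bound the usual regret when that policy is the best stationary one.

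Several ingredients are borrowed. Combining the cost with a density-matching penalty comes from [4]. We also use the performance difference identity [11], double sampling [12], collision counts [13], log-barrier updates [14], delayed updates [2], and interleaved copies of an online algorithm [15]. The stability argument is modeled on passivity proofs in adaptive control [16]. The main new step is that meetings of the two learners both drive their pd toward the swarm's and cancel, to first order, the bias caused by the remaining mismatch.

Section II states the problem and Section III describes the observations. Section IV gives the algorithm and the results. The upper bounds are proved in Section V and the lower bounds in Section VI. Section VII concludes.

## II. PROBLEM FORMULATION

### A. Time-Varying MDP

- The states are $S=\{1,\dots,n\}$ and the actions are $A=\{1,\dots,p\}$, with $p\ge2$. The horizon is $N\geq3$.
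- A decision matrix $Q\in\mathbb R^{n\times p}$ has probability vectors as rows.
- At epoch $t$ the cost matrix is $C_t\in[0,1]^{n\times p}$. We write $c_t(Q)(s)=\sum_aQ(s,a)C_t(s,a)$.
- Action $a$ at epoch $t$ moves an agent from $s$ to $i$ with probability $G_{t,a}(i,s)$. A decision matrix induces the column stochastic matrix
$$M_t(Q)(i,s)=\sum_aQ(s,a)G_{t,a}(i,s).$$
- The sequences $(C_t)$ and $(G_{t,a})$ are fixed in advance. Different agents use independent randomness.

For a column stochastic $\Phi$, let $\tau_q(\Phi)$ be the least constant with $\|\Phi z\|_q\le\tau_q(\Phi)\|z\|_q$ whenever $\mathbf 1^Tz=0$.

**Assumption 1.** There is an integer $H\ge 1$ such that, for all $t$ and all decision matrices $Q_t,\dots,Q_{t+H-1}$,
$$\tau_1\big(M_{t+H-1}(Q_{t+H-1})\cdots M_t(Q_t)\big)\le 1/4 .$$

Hence two pds propagated for $i$ epochs by the same decision matrices are within total variation distance $4^{-\lfloor i/H\rfloor}$. The assumption covers episodic problems. It also follows from the condition of [4] that $\tau_2\le\tau<1$ for every deterministic policy. Indeed, that bound extends to all $Q$ by convexity, and $H=\lceil\ln(4\sqrt n)/(1-\tau)\rceil$ suffices.

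### B. Observing the State Probability Distribution

The observed agents use a hidden decision matrix $\tilde Q$, possibly randomized. With $\tilde M_t=M_t(\tilde Q)$, their pd satisfies $\tilde x_{t+1}=\tilde M_t\tilde x_t$. It can change abruptly at every epoch. Let $y_t$ be the reading of $\tilde x_t$, specified in Section III.

The two learners have states and actions $(X_t,A_t)$ and $(X'_t,A'_t)$, and arbitrary initial states. The first sees $X_t$, the number $y_t(X_t)$, whether $X_t=X'_t$, and its cost $C_t(X_t,A_t)$. The second sees the corresponding quantities. They can communicate with each other but not with the swarm.

**Problem Formulation.** Knowing only $n$, $p$, $H$, $N$ and the swarm size, the learners must keep
$$R_N=\mathbb E\sum_{t=1}^NC_t(X_t,A_t)-\sum_{t=1}^N\tilde x_t^Tc_t(\tilde Q)$$
small. All our upper bounds hold for the second learner as well.

## III. OBSERVATIONS IN MULTI-AGENT SYSTEMS

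The swarm consists of $K$ anonymous agents. They start independently from $\tilde x_1$ and are unaffected by the learners. The reading $y_t(s)$ is the fraction of them in state $s$, and $K=\infty$ means $y_t=\tilde x_t$.

Put $\kappa=\ln(4nN^2)/K$. The relative entropy between Bernoulli laws with means $q,q'$ is at least $(\sqrt q-\sqrt{q'})^2$. By Chernoff's bound and a union bound, the event
$$\big|\sqrt{y_t(s)}-\sqrt{\tilde x_t(s)}\big|\le\sqrt\kappa\quad\text{for all }s\text{ and }t\le N+1 \tag{1}$$
has probability at least $1-1/N$.

A learner does not know its own pd $x$, so it cannot compare $x$ with $y$ directly. However, two independent agents with pd $x$ meet in $s$ with probability $x(s)^2$. A meeting weighted by $1/y(s)$ therefore estimates $\sum_sx(s)^2/y(s)$, which is one plus the chi-square distance from $x$ to $y$.

To keep these weights bounded we use thresholds $0<\gamma\le\theta$. A state is *sparse* at epoch $t$ if $y_t(s)<\gamma$, and *dense* if $y_t(s)\ge\theta$. The first learner carries a bit, with $b_0=0$ and
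$$b_t=\begin{cases}1&\text{if }X_t\text{ is dense},\\0&\text{if }X_t\text{ is sparse},\\b_{t-1}&\text{otherwise.}\end{cases}$$
The second learner's bit $b'_t$ follows the same rule. The meeting statistic is
$$Z_t=\frac{b_tb'_t\,\mathbb 1[X_t=X'_t]}{y_t(X_t)}\in[0,1/\gamma],$$
which is zero whenever its numerator is.

## IV. MAIN RESULTS

Let
$$L=2H\lceil\log_2(4N)\rceil,\qquad P=6Lnp\ln N .$$
To each epoch we attach a loss $\ell_t\ge0$ that is known by epoch $t+L$. We use two rules.

**Rule A (density).** With $W_t=\sum_{i=0}^{L-1}C_{t+i}(X_{t+i},A_{t+i})$, let
$$\ell_t=2b_tW_t+Z_t(L-W_t)+\alpha\,b_tZ_{t+1}+\beta\,b_t(1-b_{t+1}). \tag{2}$$
The parameters, including the step size $\eta$, are
$$\alpha=140H^2L,\quad\theta=\frac1{16nH},\quad\beta=\frac{2\alpha}{\theta},\quad\eta=\sqrt{\frac{P}{n^3H\alpha^3N}},\quad\gamma=\frac{100\alpha(\eta\alpha+\kappa)}H .$$
If $\gamma>\theta$, we set $\ell_t=0$.

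Ideally $W_t$ would be weighted by the unavailable ratio $y/x$. The first two terms of (2) use the weight $2-x/y$ instead, which is one Newton step toward that ratio. The third term reduces the chi-square distance, and the fourth discourages entry into sparse states.

**Rule B (small swarm, $K<\infty$).** Let $\rho=(P/N)^{1/(2K+4)}$, $\nu=nH\rho^{-(K+1)}$, $\eta=\sqrt{P/N}/(3\nu)$, and
$$\ell_t=C_t(X_t,A_t)+\nu\,\mathbb 1[X_t=X'_t,\ y_t(X_t)=1]\Big(1+\mathbb 1[X_{t+1}=X'_{t+1}]-y_{t+1}(X_{t+1})\Big).$$

---

**Algorithm 1** Online Learning with a Companion

1. Let $Q_1,\dots,Q_{3L}$ have uniform rows.
2. At epoch $t$, each learner independently draws its action from the row of $Q_t$ for its own state.
3. At epoch $t+L$, let $s=X_t$ and $g_t(a)=\ell_t\mathbb 1[a=A_t]/Q_t(s,a)$. Let $Q_{t+3L}$ equal $Q_t$ except in row $s$, where
$$\frac1{Q_{t+3L}(s,a)}=\frac1{Q_t(s,a)}+\eta g_t(a)-\lambda .$$
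Here $\lambda$ is the unique number that makes the row a probability vector.

---

Each epoch changes one row by solving one monotone scalar equation. Only densities at visited states are used. Let $x_1=\tilde x_1$ and $x_{t+1}=M_t(Q_t)x_t$, so that $x_t$ is the pd of a further agent that follows the learned matrices.

**Theorem 1.** *Suppose Assumption 1 holds and $1\le K\le\infty$. There is an absolute constant $c$ such that Algorithm 1 with Rule A satisfies*
$$R_N+\mathbb E\sum_{t=1}^N\|x_t-\tilde x_t\|_1^2\le c\left(n^2H^{11/2}\sqrt{pN}+n^3H^7\frac NK\right)\ln^3(nN).$$

The order $\sqrt N$ cannot be improved. With one state, two actions and independent fair bits as costs, any learner pays $N/2$ on average. A swarm that plays the better action in hindsight pays $N/2-\Omega(\sqrt N)$. When the costs are set to zero, Theorem 1 also gives a model-free method of swarm guidance [17] along the moving density $\tilde x_t$.

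**Theorem 2.** *Suppose Assumption 1 holds and $K<\infty$. Algorithm 1 with Rule B satisfies*
$$R_N\le7nHN\,(P/N)^{1/(2K+4)} .$$

In particular, one observed agent, noticed only when it shares a learner's state, gives regret $\tilde O\big((nH)^{7/6}p^{1/6}N^{5/6}\big)$.

**Theorem 3.** *Let $H\ge3$ and $n=2H$, and let $N\le H2^{H-3}$ be a multiple of $H$. In each case below, every algorithm has $R_N\ge N/(4H)$ for some MDP satisfying Assumption 1 and some deterministic $\tilde Q$.*

*(a) There is one learner, $p=2$, and the exact vectors $\tilde x_1,\tilde x_2,\dots$ are given to the learner in advance.*

*(b) There are $m$ centrally controlled learners, $p=2m$, and the swarm is not observed. Here $R_N$ is averaged over the learners.*

Thus in neither case is there a bound $\mathrm{poly}(n,p,H)\,N^{1-\epsilon}$ with fixed $\epsilon>0$. Before the proofs, we recover the average cost guarantee of [4] without a model or a known mixing constant.

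**Corollary 1.** *For each $1\le K\le\infty$, two learners that know only $n,p,K$ can ensure $\limsup_NR_N/N\le0$ whenever Assumption 1 holds for some $H$. Their average expected cost is then at most that of the swarm.*

*Proof.* Restart Algorithm 1 in phases $i=3,4,\dots$, with horizon $i$ and with $\lceil\ln i\rceil$ in place of $H$. Use Rule A if $K=\infty$ and Rule B otherwise. Assumption 1 eventually holds for the guessed value. In these two cases the proofs below do not use the initial states of the actual agents, so they apply conditionally on earlier phases. Phase $i$ therefore has regret at most $o(i)$. The last, incomplete phase has $O(\sqrt N)$ epochs. ∎

## V. PROOF OF MAIN RESULTS

We set $C_t=0$ for $t>N$ and let the algorithm keep running. This changes nothing up to epoch $N$.

### A. A Reference Process

Let $\mathcal F_t$ be generated by the history of all agents, up to and including their states at epoch $t$. By Step 3,
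$$Q_1,\dots,Q_{t+L}\ \text{ are }\mathcal F_{t-L}\text{-measurable for }t>L. \tag{3}$$

Freeze a realization of the decision matrices and, for Rule A, of the readings. Then run fresh independent copies of the agents from $\tilde x_1$. Write $\bar{\mathbb P}$ and $\bar{\mathbb E}$ for this *reference process*, in which each learner has pd $x_t$. Let $\bar{\mathbb E}^t$ be the same, except that the first learner uses $\tilde Q$ at the single epoch $t$. Define
$$\Gamma_t[\ell]=\bar{\mathbb E}\ell-\bar{\mathbb E}^t\ell,\qquad\Psi=\sum_{t=1}^N\Big(\Gamma_t[\ell_t]-\frac\eta2\bar{\mathbb E}\ell_t^2\Big),$$
$$\bar R=\sum_{t=1}^N\big(x_t^Tc_t(Q_t)-\tilde x_t^Tc_t(\tilde Q)\big).$$
For $t>L$, Assumption 1 and (3) show that the law of $X_t$ given $\mathcal F_{t-L}$ is within total variation $1/N$ of $x_t$. The same holds for $X'_t$. Hence, for both learners,
$$R_N\le\mathbb E\bar R+L+1. \tag{4}$$

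For Rule A, let $Y_t=(X_t,b_t,X'_t,b'_t)$ and condition on the whole path of the swarm. For Rule B, let $Y_t$ list the states of all $K+2$ agents. With the matrices frozen, $(Y_t)$ is a Markov chain. We say that it *forgets* if, for $L<t\le N$, the laws of $Y_t$ from any two values of $Y_{t-L}$ are within total variation $1/N$.

**Lemma 1.** *If $(Y_t)$ forgets and $0\le\ell_t\le1/\eta$, then $\mathbb E\Psi\le P/\eta$. For Rule A the expectation is conditional on the swarm's path.*

*Proof.* Let $\psi(z,q)=\sum_a\big(z_a/q_a-1-\ln(z_a/q_a)\big)\ge0$. Suppose Step 3 turns a row $q$ into $q^+$. For every positive probability vector $z$, direct substitution gives
$$\eta g_t^T(q^+-z)=\psi(z,q)-\psi(z,q^+)-\psi(q^+,q).$$
Maximizing over each $q^+_a>0$ separately,
$$\eta g_t^T(q-q^+)-\psi(q^+,q)\le\sum_a\big(\eta g_t(a)q_a-\ln(1+\eta g_t(a)q_a)\big)\le\tfrac12\eta^2\ell_t^2 .$$
Take for $z$ the rows of $Q^\circ=(1-1/N)\tilde Q+\mathbf 1\mathbf 1^T/(Np)$. Initially $\psi\le p\ln N$ in each of the $n$ rows of the $3L$ interleaved sequences. Telescoping gives
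$$\sum_{t=1}^N\Big(\sum_ag_t(a)(Q_t-Q^\circ)(X_t,a)-\frac\eta2\ell_t^2\Big)\le\frac P{2\eta}. \tag{5}$$

Let $\phi_t(Y,Q)\in[0,1/\eta]$ be the mean of $\ell_t$ from $Y_t=Y$, with the matrices frozen, when the first learner uses $Q$ at epoch $t$. By (3), the mean of $\sum_ag_t(a)Q(X_t,a)$ given $\mathcal F_t$ is $\phi_t(Y_t,Q)$. This is linear in $Q$, so replacing $Q^\circ$ by $\tilde Q$ in (5) costs at most $1/\eta$ in expectation.

After this replacement, the conditional mean of the $t$-th summand is a function of $Y_t$ with values in $[-1.5/\eta,1/\eta]$. Its average under the reference law is the $t$-th summand of $\Psi$. By (3) and forgetting, passing to the reference law costs at most $2.5/(\eta N)$ for each $t>L$. It costs at most $2.5/\eta$ for each $t\le L$. The total additional cost is at most $(2.5L+3.5)/\eta\le P/(2\eta)$. ∎

### B. Proof of Theorem 1

If $\gamma>\theta$, the right side of (15) below exceeds $5N$ and the claim is trivial. So assume $\gamma\le\theta$. Through Proposition 1, fix a swarm path satisfying (1) and any sequence of decision matrices.

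Since $\gamma\ge16\kappa$, (1) gives $\tilde x_t(s)\le2\max\{y_t(s),\gamma\}$. On states that are not sparse, it also gives
$$\tfrac12y_t\le\tilde x_t\le2y_t,\qquad(\tilde x_t-y_t)^2\le6\kappa\min\{\tilde x_t,y_t\}. \tag{6}$$
A sum $\sum'$ runs over the states that are not sparse at the relevant epoch. For vectors that vanish wherever $\tilde x_t$ does, let
$$\langle f,g\rangle_t=\sum_{s:\,\tilde x_t(s)>0}\frac{f(s)g(s)}{\tilde x_t(s)},$$
with norm $\|\cdot\|_t$. In the reference process, define:

- $u_t(s)=\bar{\mathbb P}[X_t=s,\ b_t=1]$, which vanishes on sparse states, with $u_0=0$;
- the missing mass $\mu_t=1-\mathbf 1^Tu_t$ and the mismatch $\delta_t=u_t-\tilde x_t$;
- the input $f_t=u_{t+1}-\tilde M_tu_t$, with $f_0=u_1$;
- $k_t=\bar{\mathbb P}[b_t=1,\ b_{t+1}=0]$ for $t\ge1$, with $k_0=1$;
- $r_t(s)=\bar{\mathbb P}[X_t=s,\ b_{t-1}=0,\ b_t=1]$, which is supported on dense states;
- $\sigma_t=\bar{\mathbb E}Z_t^2=\sum'u_t^2/y_t^2$.

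We will need the totals
$$\mathcal E=\sum_{t=0}^N\|f_t\|_{t+1}^2,\quad\mathcal D=\sum_{t=1}^{N+1}\|\delta_t\|_t^2,\quad\mathcal B=\sum_{t=0}^Nk_t,\quad\mathcal V=\sum_{t=1}^{N+1}\sigma_t .$$
By (6), $\sigma_t\le8\sum'(1+\delta_t^2/\tilde x_t^2)\le8n+16\|\delta_t\|_t^2/\gamma$. Therefore
$$\mathcal V\le16(nN+\mathcal D/\gamma). \tag{7}$$

The first step is to show that a learner returns to the swarm whatever policy it uses.

**Lemma 2.** *The chain $(Y_t)$ forgets. Moreover,*
$$\sum_{t=1}^{N+1}\mu_t\le2H\mathcal B,\qquad\sum_{t=1}^{N+1}\mathbf 1^Tr_t\le\mathcal B .$$

*Proof.* Consider epochs $t,\dots,t+H\le N+1$ and a hybrid policy that uses $\tilde Q$ on dense states and the learner's matrices elsewhere. An observed agent is in a dense state at all these epochs with probability at least $1-2(H+1)n\theta\ge3/4$. Such paths have the same probabilities under the hybrid policy started from $\tilde x_t$. By Assumption 1, the hybrid started from any state is in a dense state at epoch $t+H$ with probability at least $1/2$.

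The hybrid and the learner agree until the first visit to a dense state. Hence, from any state and for $t+i\le N+1$,
$$\bar{\mathbb P}[\text{no dense state is visited at epochs }t,\dots,t+i]\le2^{-\lfloor i/H\rfloor}. \tag{8}$$

Couple two copies of one learner started at epoch $t-L$. Their states can be made equal at epoch $t-L/2$, except with probability $1/(4N)$. If they then move together, a visit to a dense state makes their bits equal. By (8), this fails by epoch $t$ with probability at most $1/(4N)$. Doing this for both learners proves forgetting.

If $b_t=0$, no dense state has been visited since the bit was last switched off, or since the start. So
$$\mu_t\le\sum_{i=0}^{t-1}k_i2^{-\lfloor(t-i-1)/H\rfloor},$$
and summing over $t$ gives the first bound. The second holds because the bit is switched on at most once more than it is switched off. ∎

Next, the swarm's dynamics are passive and have a bounded gain in the weighted norm.

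**Lemma 3.** *We have*
$$\sum_{t=0}^N\langle f_t,u_{t+1}\rangle_{t+1}\ge\frac{\mathcal E}2,\qquad\mathcal D\le8H^2\mathcal E+24H\mathcal B .$$

*Proof.* We first recall a known contraction property [18]. Let $\Phi=\tilde M_{t'-1}\cdots\tilde M_t$, restricted to the supports of $\tilde x_t$ and $\tilde x_{t'}$. Its adjoint $\Phi^*=\mathrm{diag}(\tilde x_t)\Phi^T\mathrm{diag}(\tilde x_{t'})^{-1}$ is column stochastic. Thus $\Phi^*\Phi$ is self-adjoint and stochastic, and $\|\Phi z\|_{t'}\le\|z\|_t$ for all $z$.

The matrix $\Phi^*\Phi$ preserves the zero-sum vectors. If $t'=t+H$, it contracts their 1-norm by a factor $1/4$, so its eigenvalues on that subspace are at most $1/4$. In that case $\|\Phi z\|_{t'}\le\frac12\|z\|_t$ for zero-sum $z$.

Expanding $\|u_{t+1}-f_t\|_{t+1}^2\le\|u_t\|_t^2$ gives
$$2\langle f_t,u_{t+1}\rangle_{t+1}\ge\|f_t\|_{t+1}^2+\|u_{t+1}\|_{t+1}^2-\|u_t\|_t^2 .$$
Summing, with $u_0=0$, proves the first claim.

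For the second, note that $\delta_{t+1}=\tilde M_t\delta_t+f_t$. Also, $\delta_t$ is the orthogonal sum of $-\mu_t\tilde x_t$ and a zero-sum vector. For $t>H$ it follows that
$$\|\delta_t\|_t\le\tfrac12\|\delta_{t-H}\|_{t-H}+\mu_{t-H}+\sum_{i=t-H}^{t-1}\|f_i\|_{i+1}.$$
For $t\le H$ we have $\|\delta_t\|_t\le1+\sum_{i=0}^{t-1}\|f_i\|_{i+1}$. Lemma 2 gives $H+\sum_t\mu_t^2\le3H\mathcal B$. By Minkowski's inequality,
$$\sqrt{\mathcal D}\le\tfrac12\sqrt{\mathcal D}+\sqrt{3H\mathcal B}+H\sqrt{\mathcal E}.$$
Rearranging and squaring proves the claim. ∎

We now turn to the cost. Let
$$\Delta_t(s)=\bar{\mathbb E}[W_t\mid X_t=s]-\bar{\mathbb E}^t[W_t\mid X_t=s],$$
defined for every $s$ by starting the learner there. Epoch $t+i$, with $i\ge1$, contributes at most $4^{-\lfloor(i-1)/H\rfloor}$ in absolute value. Hence $|\Delta_t(s)|\le3H$. Extending $W_t$ to all remaining epochs would change $\Delta_t(s)$ by at most $1/N$.

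Let $V_t$ be the reference cost-to-go from epoch $t$. The extended version of $\tilde x_t^T\Delta_t$ equals $\tilde x_t^TV_t-\tilde x_t^Tc_t(\tilde Q)-\tilde x_{t+1}^TV_{t+1}$, and these terms sum to $\bar R$. So, for any matrices and any swarm path,
$$\bar R\le1+\sum_{t=1}^N\tilde x_t^T\Delta_t . \tag{9}$$
The next lemma shows that the first two terms of (2) estimate this quantity with an error quadratic in the mismatch.

**Lemma 4.** *For $t\le N$,*
$$y_t^T\Delta_t\le\Gamma_t\big[2b_tW_t+Z_t(L-W_t)\big]+12H\|\delta_t\|_t^2+3Hn\gamma .$$

*Proof.* The variable $Z_t$ does not depend on the action at epoch $t$. Given $Y_t$, the law of $W_t$ depends only on $X_t$. The two reference learners are independent, so the $\Gamma_t$ term equals
$$\sum\nolimits'\Big(2u_t-\frac{u_t^2}{y_t}\Big)\Delta_t=\sum\nolimits'\Big(y_t-\frac{(u_t-y_t)^2}{y_t}\Big)\Delta_t .$$
By (6),
$$\frac{(u_t-y_t)^2}{y_t}\le\frac{4\delta_t^2}{\tilde x_t}+12\kappa\le\frac{4\delta_t^2}{\tilde x_t}+\gamma .$$
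Each sparse state has $y_t(s)<\gamma$. The claim follows from $|\Delta_t|\le3H$. ∎

The last two terms of (2) pay for this error.

**Lemma 5.** *We have*
$$\sum_{t=1}^N\Gamma_t\big[\alpha b_tZ_{t+1}+\beta b_t(1-b_{t+1})\big]\ge\frac\alpha8\mathcal E+\frac\beta2\mathcal B-6\alpha\kappa\mathcal V-\beta-\frac{4\beta^2n\gamma N}\alpha .$$

*Proof.* On states that are not sparse at epoch $t+1$, we have $u_{t+1}=M_t(Q_t)u_t+r_{t+1}$. There, $(M_t(Q_t)-\tilde M_t)u_t=f_t-r_{t+1}$. Independence of the learners gives
$$\Gamma_t[b_tZ_{t+1}]=\sum\nolimits'(f_t-r_{t+1})\frac{u_{t+1}}{y_{t+1}} . \tag{10}$$
The right side is zero for $t=0$, so we may include that index when summing.

The part of (10) containing $r_{t+1}$ is at least $-\mathbf 1^Tr_{t+1}/\theta$. The other part is $\langle f_t,u_{t+1}+w\rangle_{t+1}$, where
$$w=u_{t+1}\,\frac{\tilde x_{t+1}-y_{t+1}}{y_{t+1}}$$
off the sparse states and $w=0$ on them. By (6), $\|w\|_{t+1}^2\le6\kappa\sigma_{t+1}$. Hence $\langle f_t,w\rangle_{t+1}\ge-\frac14\|f_t\|_{t+1}^2-6\kappa\sigma_{t+1}$. Lemmas 2 and 3 now yield
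$$\sum_{t=1}^N\Gamma_t[b_tZ_{t+1}]\ge\frac{\mathcal E}4-6\kappa\mathcal V-\frac{\mathcal B}\theta . \tag{11}$$

On the sparse states at epoch $t+1$, we have $\tilde M_tu_t=-f_t$. These states have total $\tilde x_{t+1}$-mass at most $2n\gamma$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\beta\,\Gamma_t[b_t(1-b_{t+1})]&\ge\beta k_t-\beta\sqrt{2n\gamma}\,\|f_t\|_{t+1}\\&\ge\beta k_t-\frac\alpha8\|f_t\|_{t+1}^2-\frac{4\beta^2n\gamma}\alpha .\end{aligned} \tag{12}$$
Sum (12) over $t=1,\dots,N$, add $\alpha$ times (11), and use $\alpha/\theta=\beta/2$. ∎

**Proposition 1.** *Let $U=\sum_{t=1}^N\big(y_t^T\Delta_t+\|x_t-\tilde x_t\|_1^2\big)$. On the event (1), we have $\ell_t\le1/\eta$ and*
$$U\le\Psi+\beta+4100\,n^3H^2\alpha\gamma N .$$

*Proof.* The parameters satisfy $8H\le L\le\alpha$ and
$$\frac{\eta\alpha}\gamma\le\frac1{100},\qquad\eta\beta\le\frac1{50},\qquad4\eta\alpha^2+6\alpha\kappa\le\frac{H\gamma}{16},\qquad8\eta\alpha^2\le H\gamma. \tag{13}$$
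Thus $\ell_t\le2\beta+2\alpha/\gamma\le1/\eta$. Bounding the square of (2) by four times the sum of the squares of its terms gives
$$\frac\eta2\sum_{t=1}^N\bar{\mathbb E}\ell_t^2\le8\eta\alpha^2N+4\eta\alpha^2\mathcal V+2\eta\beta^2\mathcal B. \tag{14}$$
By (7) and (13),
$$(4\eta\alpha^2+6\alpha\kappa)\mathcal V\le Hn\gamma N+H\mathcal D,\qquad 2\eta\beta^2\le\beta/4 .$$
Also, $\|x_t-\tilde x_t\|_1\le\|\delta_t\|_1+\mu_t\le2\|\delta_t\|_t$. Combining these bounds with (14) and Lemmas 4 and 5,
$$U\le\Psi+\beta+\Big(5Hn+\frac{4\beta^2n}\alpha\Big)\gamma N+\Big(17H\mathcal D-\frac\alpha8\mathcal E-\frac\beta4\mathcal B\Big).$$
Lemma 3 gives $17H\mathcal D\le136H^3\mathcal E+408H^2\mathcal B$. Since $\alpha/8\ge140H^3$ and $\beta/4\ge408H^2$, the last bracket is at most zero. Finally, $4\beta^2n/\alpha=4096n^3H^2\alpha$. ∎

It remains to average over the swarm. On the event (1), Lemmas 1 and 2 bound the conditional mean of $\Psi$ by $P/\eta$. The complementary event has probability at most $1/N$, and $U\le7HN$ always.

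We must also replace $y_t$ by $\tilde x_t$ in $U$. For $t\le L$, the vector $\Delta_t$ is deterministic and $\mathbb Ey_t=\tilde x_t$. For $t>L$, it is $\mathcal F_{t-L}$-measurable by (3), and $\|\mathbb E[y_t\mid\mathcal F_{t-L}]-\tilde x_t\|_1\le1/N$ by Assumption 1. Hence $\mathbb E\sum_t(\tilde x_t-y_t)^T\Delta_t\le3H$. Together with (4) and (9), this gives
$$R_N+\mathbb E\sum_{t=1}^N\|x_t-\tilde x_t\|_1^2\le\frac P\eta+4100n^3H^2\alpha\gamma N+\beta+L+10H+2. \tag{15}$$
The right side is $O\big(\sqrt{Pn^3H\alpha^3N}+n^3H\alpha^2\kappa N+\beta\big)$. Theorem 1 follows from $P=O(Hnp\ln^2N)$ and $\alpha=O(H^3\ln N)$. ∎

### C. Proof of Theorem 2

The bound exceeds $N$ if $P>N$ or $K>N$, so assume neither holds. Then $\nu\ge1$ and $\ell_t\le3\nu\le1/\eta$. The chain $(Y_t)$ forgets because $(K+2)4^{-L/H}\le1/N$. Lemma 1 gives
$$\mathbb E\sum_{t=1}^N\Gamma_t[\ell_t]\le\frac P\eta+\frac92\eta\nu^2N=4.5\,nH\rho N. \tag{16}$$

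Let $d_{t,s}$ be column $s$ of $M_t(Q_t)-\tilde M_t$. Suppose all agents are in $s$ at epoch $t$ and the first learner moves to $i$. The last factor in Rule B then has mean $1+d_{t,s}(i)$. Therefore
$$\Gamma_t[\ell_t]=x_t^T\big(c_t(Q_t)-c_t(\tilde Q)\big)+\nu\sum_sx_t(s)^2\tilde x_t(s)^K\|d_{t,s}\|_2^2. \tag{17}$$

Let $\check Q_t$ agree with $Q_t$ on states where $x_t(s)\ge\tilde x_t(s)$, and with $\tilde Q$ elsewhere. Checking each column gives
$$x_{t+1}-\tilde x_{t+1}=M_t(\check Q_t)(x_t-\tilde x_t)+\sum_s\min\{x_t(s),\tilde x_t(s)\}\,d_{t,s}.$$
Put $a_{t,s}=\min\{x_t(s),\tilde x_t(s)\}\|d_{t,s}\|_1$. Each $d_{t,s}$ sums to zero and $x_1=\tilde x_1$. Assumption 1 therefore gives $\sum_t\|x_t-\tilde x_t\|_1\le\frac43H\sum_{t,s}a_{t,s}$, and so
$$\sum_t(x_t-\tilde x_t)^Tc_t(\tilde Q)\le H\sum_{t,s}a_{t,s}.$$
Since $\|d_{t,s}\|_1\le2$, we have $a_{t,s}^{K+2}\le2^Kn\,x_t(s)^2\tilde x_t(s)^K\|d_{t,s}\|_2^2$. With (17), this yields
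$$\bar R\le\sum_t\Gamma_t[\ell_t]+\sum_{t,s}\Big(Ha_{t,s}-\frac\nu{2^Kn}a_{t,s}^{K+2}\Big).$$
A term of the last sum is positive only if $a_{t,s}<2\rho$, so that sum is at most $2nH\rho N$. Now use (4), (16) and $L+1\le P/2\le\rho N/2$. ∎

## VI. HARD EXAMPLES

This section proves Theorem 3. The examples adapt the randomly relabeled lock of [6] and the parity construction of [5].

The states are pairs $(h,w)$ of a level $h\in\{1,\dots,H\}$ and a sign $w\in\{-1,1\}$. Time is divided into $T=N/H\le2^{H-3}$ rounds of $H$ epochs. Agents begin a round on level 1 and climb one level per epoch. At the last epoch of a round, every state is sent to level 1 with the same distribution of signs, so Assumption 1 holds. All other transitions from unoccupied levels are arbitrary.

Costs are zero below level $H$. On level $h<H$ the swarm plays $\omega_h$, for a hidden word $\omega\in A^{H-1}$. We draw $\omega$ and some auxiliary signs in advance, uniformly and independently. It suffices to show that the mean regret is at least $T/4$.

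### A. One Learner with the Exact Density

Draw a sign $\xi_t$ for each epoch, and call $z=\xi_tw$ the true sign of a state. Rounds begin with a uniform sign. On level $h$, action $\omega_h$ preserves the true sign, and the other action sets it to $+1$. The cost on level $H$ is $(1+z)/2$.

The swarm is always split evenly between the two states of the current level. Its density thus reveals nothing, and its total cost is $T/2$. The learner pays 1 in every round in which it does not play $\omega$. Since each $\xi_t$ is fresh, every sign that it moves to is uniform and independent of its past observations.

Until it first plays $\omega$, its observations therefore coincide with those of an experiment that has independent signs and cost 1 in every round. That experiment does not depend on $\omega$, and the learner tries at most $T$ words in it. So $\omega$ is ever played with probability at most $T2^{-(H-1)}\le1/4$. The learner's mean cost is at least $3T/4$, which proves (a). ∎

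### B. A Team without the Swarm

For each round, draw signs $\zeta_{h,a}$. Rounds begin with $w=-1$, and action $a$ on level $h$ multiplies $w$ by $\zeta_{h,a}$. The cost on level $H$ is $(1+\xi w)/2$, where $\xi=\prod_{h<H}\zeta_{h,\omega_h}$. The swarm pays nothing.

Reveal to the team each $\zeta_{h,a}$ that one of its members uses, and reveal $\xi$ on level $H$. Call a round *exposed* if all the factors of $\xi$ are revealed. In any other round, $\xi$ is uniform and independent of the earlier observations. Until the first exposed round, the process can therefore be coupled with an experiment in which every $\xi$ is an independent uniform sign.

That experiment does not depend on $\omega$, and each learner pays $T/2$ on average in it. In any round, at most $m^{H-1}$ of the $(2m)^{H-1}$ words would be exposed. The coupling thus fails with probability at most $T2^{-(H-1)}\le1/4$. Each learner's mean cost is at least $T/2-T/4$, which proves (b). ∎

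## VII. CONCLUSION

We considered uniformly mixing MDPs with unknown transitions and costs that vary arbitrarily but are fixed in advance. Two learners that sense the exact local density of a swarm with a stationary policy match its cost with polynomial $\tilde O(\sqrt N)$ regret. Removing the companion or the observation makes the required time exponential. This gives a local, model-free form of the result in [4], and a setting in which watching other agents is provably necessary for efficient learning.

The powers of $n$ and $H$ in Theorem 1 are large and have not been optimized. Our bounds give per-epoch regret $\epsilon$ in polynomial time when $K$ is fixed or is at least $\mathrm{poly}(n,p,H)/\epsilon$, up to logarithms. Swarms of intermediate size remain open. Theorem 3(a) concerns the exact density, and we do not know whether a single learner could instead exploit the fluctuations of a finite swarm.
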